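# When does the regularized ADMM find the global $\ell_{1/2}$ minimizer from every starting point?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the regularized alternating direction method of multipliers (RADMM), with fixed parameters, for $\ell_{1/2}$-regularized least squares. First, under a restricted isometry condition, we prove that a sparse critical point with suitable margins is the unique global minimizer and attracts every trajectory at a linear rate. The admissible penalties include values far below those of the usual descent theory. Second, we consider an $m\times n$ Gaussian matrix and a fixed $s$-sparse signal with nonzero entries of comparable, known size. A small penalty then gives convergence to the global minimizer from every starting point, with exact support recovery, if $m\ge Cn^{1/4}(s\log n)^{3/4}$. Finally, for $s\log n=o(m)$ and a positive semidefinite regularizing matrix, we prove two converses. If $m=o(n^{1/4}s^{3/4})$, no choice of parameters succeeds from every starting point for all signals with at most $s$ equal nonzero entries. For the large penalties of the descent theory, the threshold is $n^{2/5}s^{3/5}$, up to a logarithmic factor.

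**Keywords:** Nonconvex optimization; Alternating direction method of multipliers; Half thresholding; Global minimizer; Compressed sensing

## 1 Introduction

We consider the problem

$$\min_{x\in\mathbb R^n}\ F(x):=\gamma\sum_{i=1}^n|x_i|^{1/2}+\frac12\|Dx-b\|^2, \tag{1}$$

where $D\in\mathbb R^{m\times n}$, $b\in\mathbb R^m$ and $\gamma>0$. It is a standard nonconvex model for sparse recovery [2], and it is NP-hard in general [3]. With the constraint $Dx-y=b$, its augmented Lagrangian is

$$\mathcal L_\beta(x,y,\lambda)=\gamma\sum_i|x_i|^{1/2}+\frac12\|y\|^2-\langle\lambda,Dx-y-b\rangle+\frac\beta2\|Dx-y-b\|^2 .$$

Jian, Zhang and Chao [1] solve (1) by the RADMM

$$\begin{cases}x^{k+1}\in\arg\min_x\{\mathcal L_\beta(x,y^k,\lambda^k)+\frac12\|x-x^k\|_G^2\},\\ y^{k+1}=\arg\min_y\mathcal L_\beta(x^{k+1},y,\lambda^k),\\ \lambda^{k+1}=\lambda^k-\beta(Dx^{k+1}-y^{k+1}-b),\end{cases} \tag{2}$$

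with $G=\alpha I-\beta D^\top D\succeq0$. In our normalization, they prove that cluster points are critical when $\beta>2$. Their experiment uses a penalty five times smaller than this bound, and it measures the distance to the global minimizer. This suggests two questions. When does (2) find the global minimizer? Does a small penalty help?

General analyses of nonconvex ADMM [4–7] give criticality for sufficiently large penalties. For (1) this says little, since even $x=0$ is always a local minimizer. Iterative half thresholding is known to converge to local minimizers [8]. Guarantees relative to the true signal are available for weakly convex penalties [9], and for ADMM under restricted strong convexity when the nonconvex parts are differentiable [10]. Neither setting includes (1). Global minimizers with concave penalties are studied in [11]. Thresholding methods can recover sparse signals if the threshold changes during the run [12–14]. To our knowledge, no previous result shows that (2), with fixed parameters, recovers a nonzero signal from an arbitrary starting point.

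We prove such a result under deterministic hypotheses (Theorem 3.1). For Gaussian $D$ and $s$-sparse signals with nonzero entries of comparable size, we then obtain the following picture.

| Penalty | Global minimizer from every start, for suitable parameters | Failure from some start, if $s\log n=o(m)$ |
|---|---|---|
| $\beta>2$ | $m\ge Cn^{2/5}(s\log n)^{3/5}$ | $m=o(n^{2/5}s^{3/5})$ |
| $\beta>0$ unrestricted | $m\ge Cn^{1/4}(s\log n)^{3/4}$ | $m=o(n^{1/4}s^{3/4})$ |

The precise statements are Theorems 4.1–4.3. The second row is attained by $\beta=\sqrt{m/n}$. Between the two thresholds, this penalty finds the global minimizer from every starting point. In the same range, RADMM with $\beta>2$ and iterative half thresholding with its usual step sizes have stable fixed points that miss the whole support. Methods with changing thresholds need fewer measurements. The lower bounds show that the extra measurements are unavoidable for (2).

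The proof starts from the contraction identity of convex ADMM [15] and adds a cross term, as in hypocoercivity arguments [16]. The main new step is to threshold the error inside the cross term. This term then involves only sparse vectors, even when the iterates are dense.

Section 2 collects known facts. Section 3 proves the deterministic theorem, Section 4 treats Gaussian matrices, and Section 5 concludes.

## 2 Preliminaries

We write $D_j$ for the columns of $D$, $e_j$ for the coordinate vectors, and $\|x\|_G^2=x^\top Gx$. The letters $c,C$ denote positive absolute constants that may change between occurrences. Put

$$t=(\gamma/\alpha)^{2/3},\qquad \theta=\tfrac32\alpha t .$$

**Lemma 2.1** ([2]). *A number $x$ minimizes $z\mapsto\gamma|z|^{1/2}+\frac\alpha2(z-x-v/\alpha)^2$ if and only if*

$$\text{either}\quad x=0,\ |v|\le\theta,\qquad\text{or}\quad |x|\ge t,\ v=\frac{\gamma\operatorname{sign}x}{2\sqrt{|x|}}. \tag{3}$$

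*In the second case $|v|\le\theta/3$.*

Dividing $x,y,\lambda,b$ by $\gamma^{2/3}$ replaces $\gamma$ by $1$ and preserves $\alpha$ and $\beta$. **All proofs use $\gamma=1$**, so that $t=\alpha^{-2/3}$ and $\theta=\frac32\alpha^{1/3}=\frac32t^{-1/2}$.

One step of (2) from any point gives $y=-\lambda$. After renumbering, we may therefore assume $y^0=-\lambda^0$. Then (2) becomes

$$\begin{aligned}\alpha(x^{k+1}-x^k)+v^{k+1}&=D^\top\bigl((1-\beta)\lambda^k+\beta(b-Dx^k)\bigr),\\ \lambda^{k+1}-\lambda^k&=\beta(b-Dx^{k+1}-\lambda^{k+1}),\end{aligned} \tag{4}$$

where every pair $(x_j^{k+1},v_j^{k+1})$ satisfies (3). Ties may be broken arbitrarily. We call $x$ a *fixed point* if every pair $(x_j,\langle D_j,\lambda\rangle)$ satisfies (3) with $\lambda=b-Dx$.

**Definition 2.1.** The matrix $D$ has property $\mathrm{RIP}(N)$ if $\frac12\|z\|^2\le\|Dz\|^2\le2\|z\|^2$ for all $z$ with at most $3N$ nonzero entries.

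**Lemma 2.2** ([17]). *Under $\mathrm{RIP}(N)$, we have $\|Dz\|\le\sqrt2\,(\|z\|+\|z\|_1/\sqrt N)$ for all $z$.*

**Lemma 2.3** ([1, Lemma 3.1]). *If $\beta>2$ and $G\succeq0$, then $\mathcal L_\beta(x^k,y^k,\lambda^k)$ is nonincreasing.*

We call $D$ *Gaussian* if its entries are independent $\mathcal N(0,1/m)$. The abbreviation w.h.p. means with probability tending to one as $n\to\infty$.

**Lemma 2.4** ([18]). *Let $D$ be Gaussian and $C\log n\le m\le n$. Each of the following holds w.h.p.*

(i) *$D$ has $\mathrm{RIP}(N)$ with $N=\lfloor cm/\log n\rfloor$, and $n/(2m)\le\|D\|^2\le9n/m$.*

(ii) *A prescribed $m\times4m$ submatrix has smallest singular value at least $1/2$.*

(iii) *Given at most $n$ centered Gaussian variables, each is at most $3\sqrt{\log n}$ times its standard deviation in absolute value.*

## 3 Convergence analysis

For a reference point $x^\circ$ with support $S$, put

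$$\lambda^\circ=b-Dx^\circ,\qquad u^\circ=D^\top\lambda^\circ,\qquad h^k=x^k-x^\circ,\qquad p^k=\lambda^k-\lambda^\circ,$$

$$E_k=\|h^k\|_G^2+(\beta+\beta^{-1})\|p^k\|^2 .$$

Below, $\varepsilon\le1/4$ is a small absolute constant, fixed in the proof of Theorem 3.1.

**Assumption 3.1.**

(i) $D$ has $\mathrm{RIP}(N)$ for an integer $N\ge1$.

(ii) $\alpha\ge2\beta\|D\|^2$ and $\alpha\beta\ge1$.

(iii) For $i\in S$, we have $u_i^\circ=\gamma\operatorname{sign}(x_i^\circ)/(2\sqrt{|x_i^\circ|})$ and $|x_i^\circ|\ge\theta/\varepsilon$. For $j\notin S$, we have $|u_j^\circ|\le\varepsilon\gamma^{2/3}$.

(iv) $\theta\|x^\circ\|_1+\|\lambda^\circ\|^2\le\varepsilon N\gamma^{4/3}$.

These conditions imply $\alpha\ge\sqrt2\|D\|\ge1$, $\max\{\beta,\beta^{-1}\}\le\alpha$, $|S|\le N$, and

$$\tfrac\alpha2\|h^k\|^2+\beta^{-1}\|p^k\|^2\le E_k\le2\alpha\bigl(\|h^k\|^2+\|p^k\|^2\bigr). \tag{5}$$

When analyzing one step, we write $h,p,v$ for $h^{k+1},p^{k+1},v^{k+1}$, and $\Delta$ for the increment from $k$ to $k+1$. We also set

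$$\rho=\sum_{j\notin S}|h_j|^{1/2},\qquad Q=\|p\|^2+\|\Delta p\|^2+\|\Delta x\|^2 .$$

The first lemma is the identity behind the convex theory [15]. It does not need Assumption 3.1.

**Lemma 3.1.** *For every reference point $x^\circ$,*

$$\Delta E=-2\langle v-u^\circ,h\rangle-2\|p\|^2-(2+\beta+\beta^{-1})\|\Delta p\|^2-\|\Delta x\|_G^2 .$$

*Proof.* Equations (4) give

$$Dh=-p-\beta^{-1}\Delta p,\qquad v-u^\circ=D^\top(p+\beta\Delta p)-G\Delta x. \tag{6}$$

Hence

$$\langle v-u^\circ,h\rangle=-\|p\|^2-(\beta+\beta^{-1})\langle p,\Delta p\rangle-\|\Delta p\|^2-\langle G\Delta x,h\rangle .$$

Now use $2\langle p,\Delta p\rangle=\|p\|^2-\|p^k\|^2+\|\Delta p\|^2$ and its analogue for $G$. ∎

**Lemma 3.2.** *Under Assumption 3.1, with $\gamma=1$,*

$$|v_i-u_i^\circ|\le4\varepsilon|h_i|\quad(i\in S), \tag{7}$$

$$\Delta E\le-\tfrac12\rho-\tfrac12Q+8\varepsilon\|h\|^2, \tag{8}$$

$$\Delta E+2\beta^{-1}\langle\lambda^\circ,\Delta p\rangle\le-\rho-\tfrac12Q-\beta^{-1}\|\Delta p\|^2+2\varepsilon N, \tag{9}$$

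$$\Delta E\le3\varepsilon\alpha N. \tag{10}$$

*Proof.* Let $i\in S$. If $|h_i|\ge|x_i^\circ|/2$, then $|v_i-u_i^\circ|\le2\theta\le4\varepsilon|h_i|$. Otherwise the segment from $x_i^\circ$ to $x_i^{k+1}$ stays at distance at least $1/(2\varepsilon)$ from zero. There the second derivative of $\sqrt{|\cdot|}$ is at most $\varepsilon$ in absolute value. This proves (7).

For $j\notin S$, (3) gives

$$(v_j-u_j^\circ)h_j\ge\tfrac12|h_j|^{1/2}-\varepsilon|h_j|\ge\tfrac14|h_j|^{1/2}-\varepsilon h_j^2 .$$

Thus $\langle v-u^\circ,h\rangle\ge\rho/4-4\varepsilon\|h\|^2$. Since $G\succeq I/2$, Lemma 3.1 yields

$$\Delta E\le-2\langle v-u^\circ,h\rangle-\|p\|^2-\tfrac12Q-\beta^{-1}\|\Delta p\|^2,$$

and (8) follows.

Next, (3) and (6) give

$$\langle v,h\rangle\ge\tfrac12\rho-\theta\|x^\circ\|_1,\qquad\langle u^\circ,h\rangle=-\langle\lambda^\circ,p+\beta^{-1}\Delta p\rangle .$$

Together with $-2\langle\lambda^\circ,p\rangle-\|p\|^2\le\|\lambda^\circ\|^2$, this proves (9). Completing the square in $\Delta p$ gives $\Delta E\le2\varepsilon N+\|\lambda^\circ\|^2/\beta$, which implies (10). ∎

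The right sides of (8) and (9) lack a negative multiple of $\|h\|^2$. The cross term supplies it. For $\xi\ge1$, define

$$\phi_\xi(h)_j=\begin{cases}h_j,&j\in S,\\ \operatorname{sign}(h_j)\max\{|h_j|-\xi,0\},&j\notin S,\end{cases}\qquad W_k=\frac1\beta\langle p^k,D\phi_\xi(h^k)\rangle .$$

**Lemma 3.3.** *Let Assumption 3.1 hold with $\gamma=1$. If $E_k\le\alpha\xi^2N/2$, then $|W_k|\le2E_k$. If also $E_{k+1}\le\alpha\xi^2N/2$, then*

$$\Delta W\le-\tfrac1{16}\|h\|^2+7\xi^{3/2}\rho+C_1Q, \tag{11}$$

*where the absolute constant $C_1$ does not depend on $\varepsilon$.*

*Proof.* By (5), $\|h^k\|\le\xi\sqrt N$, so at most $N$ entries of $h^k$ exceed $\xi$ in absolute value. Therefore

$$|W_k|\le\sqrt2\,\|p^k\|\|h^k\|/\beta\le2E_k/\sqrt{\alpha\beta}\le2E_k .$$

Put $\phi=\phi_\xi(h)$ and $\psi=h-\phi$. By (6),

$$\Delta W=-\langle Dh,D\phi\rangle-\langle p,D\phi\rangle+\beta^{-1}\langle p^k,D(\phi-\phi_\xi(h^k))\rangle. \tag{12}$$

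We have $\|\phi\|\le\xi\sqrt N$, $\|\psi\|^2\le\xi^{3/2}\rho$ and $\|\psi\|_1\le\xi^{1/2}\rho$. Lemma 2.2 gives

$$\begin{aligned}\langle Dh,D\phi\rangle&\ge\tfrac12\|\phi\|^2-2\|\phi\|\bigl(\|\psi\|+\|\psi\|_1/\sqrt N\bigr)\\&\ge\tfrac14\|\phi\|^2-6\xi^{3/2}\rho\ \ge\ \tfrac18\|h\|^2-7\xi^{3/2}\rho .\end{aligned} \tag{13}$$

It remains to bound the last term of (12). Let

$$T=S\cup\{j:\max(|h_j^k|,|h_j|)>\xi\}.$$

Then $|T|\le3N$. The vector $\phi-\phi_\xi(h^k)$ is supported on $T$ and has norm at most $\|(\Delta x)_T\|$. By (4),

$$\alpha\Delta x=q-(v-u^\circ),\qquad q=D^\top\bigl((1-\beta)p^k-\beta Dh^k\bigr).$$

We claim that $|v_j|\le|q_j|+4$ for $j\in T\setminus S$. This is clear from (3) if $\theta\le4$ or $|x_j^{k+1}|\ge1/4$. Otherwise $|\Delta x_j|\ge3/4$ and $\alpha=(2\theta/3)^3>4\theta$. Hence $3\theta\le|q_j|+\theta+1$, so $|q_j|\ge\theta\ge|v_j|$.

The claim, (7) and $\xi\ge1$ give

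$$\alpha|\Delta x_j|\le2|q_j|+5(|h_j^k|+|h_j|)\qquad(j\in T).$$

Both $|1-\beta|$ and $\beta\|D\|$ are at most $\alpha\beta$. Thus $\mathrm{RIP}(N)$ gives $\|q_T\|\le\sqrt2\,\alpha\beta(\|p^k\|+\|h^k\|)$. As $\alpha\beta\ge1$, the last term of (12) is at most

$$C\|p^k\|\bigl(\|p^k\|+\|h^k\|+\|h\|\bigr)\le C\sqrt Q\,\bigl(\sqrt Q+\|h\|\bigr).$$

The middle term of (12) is at most $\sqrt{2Q}\,\|h\|$. Now (13) and Young's inequality give (11). ∎

**Theorem 3.1** (Convergence to the global minimizer). *Under Assumption 3.1, $x^\circ$ is the unique global minimizer of (1). Every sequence generated by (2), from any starting point, satisfies*

$$\|x^k-x^\circ\|^2\le N\gamma^{4/3}e^{-c(k-k_0)/\alpha}\qquad(k\ge k_0)$$

*for some*

$$k_0\le C\alpha\Bigl(1+\frac{E_0}{\alpha N\gamma^{4/3}}\Bigr)^{3/4}.$$

*Moreover, $\lambda^k\to\lambda^\circ$, and $\operatorname{supp}x^k=S$ for all large $k$.*

*Proof.* Let $\eta_0=\min\{1/40,\,1/(4C_1)\}$ and fix $\varepsilon=\eta_0/2048$.

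(a) *Reducing a large error.* Fix $\xi\ge1$, and put $\bar E=\alpha\xi^2N/2$, $\eta=\eta_0\xi^{-3/2}$ and

$$\Psi_k=E_k+\eta W_k+2\beta^{-1}\langle\lambda^\circ,p^k\rangle .$$

If $E_k\le\bar E$, then

$$|\Psi_k-E_k|\le\bar E/20+2\sqrt{\varepsilon\alpha N\bar E}\le\bar E/10 .$$

If also $\bar E/8<E_{k+1}\le\bar E$, then (9), (11) and (5) give

$$\Delta\Psi\le-\frac\eta{16}\|h\|^2-\frac Q4+2\varepsilon N\le-\frac{\eta E_{k+1}}{32\alpha}+2\varepsilon N\le-\frac{\eta_0\sqrt\xi\,N}{1024}.$$

Start at an index with $E_k\le\bar E/2$. Until $E$ falls to $\bar E/8$, induction gives $\Psi\le0.6\bar E$ and $E\le0.7\bar E$, because (10) keeps the next value of $E$ below $\bar E$. Since $\Psi\ge-\bar E/10$, the level $\bar E/8$ is reached within $C\alpha\xi^{3/2}$ steps.

Let $J\ge0$ be the least integer with $E_0\le\alpha4^JN/4$. Apply the argument successively with $\xi=2^J,2^{J-1},\dots,2$. We reach $E_{k_0}\le\alpha N/4$ with $k_0$ as stated.

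(b) *Linear convergence.* Take $\xi=1$ and now put $\Psi_k=E_k+\eta_0W_k$. If $E_k\le\alpha N/2$, then $|\Psi_k-E_k|\le E_k/20$. If also $E_{k+1}\le\alpha N/2$, then (8), (11) and (5) give

$$\Delta\Psi\le-\frac{\eta_0}{32}\|h\|^2-\frac Q4\le-\frac{\eta_0}{64\alpha}E_{k+1}.$$

By induction and (10), $E_k\le0.3\alpha N$ and $(1+c/\alpha)\Psi_{k+1}\le\Psi_k$ for all $k\ge k_0$. The convergence statements follow from (5). Once $\|h^k\|<t$, (3) forces $\operatorname{supp}x^k=S$.

(c) *Global optimality.* The function $F$ is continuous and coercive, so it has a global minimizer $\hat x$. Minimality in coordinate $j$ is the condition of Lemma 2.1 with $\|D_j\|^2$ in place of $\alpha$. This condition persists when $\alpha$ increases, and $\|D_j\|^2\le\sqrt2\|D\|\le\alpha$. Hence $\hat x$ is a fixed point. The constant sequence at $\hat x$ converges to $x^\circ$, so $\hat x=x^\circ$. ∎

## 4 Compressed sensing examples

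In this section $D$ is Gaussian, $m\le n$, and $b=Dx^*+w$. The signal $x^*$, the noise $w$ and the weight $\gamma$ may depend on $n$, but not on $D$. The signal has support $S$, with $|S|=s\ge1$ unless stated otherwise.

**Theorem 4.1** (Recovery). *There are absolute constants $c_0,C_0>0$ with the following property. Suppose that $a\le|x_i^*|\le Ra$ on $S$ and $\|w\|\le a\sqrt s$. Let*

$$\alpha\ge18\beta n/m,\qquad\alpha\beta\ge1,\qquad\gamma=c_0a^{3/2}\alpha^{-1/2},\qquad m\ge C_0\,\alpha^{2/3}Rs\log n. \tag{14}$$

*Then w.h.p. problem (1) has a unique global minimizer $x^\circ$, and the conclusions of Theorem 3.1 hold for every starting point. Moreover, $\operatorname{sign}x^\circ=\operatorname{sign}x^*$ and*

$$\|x^\circ-x^*\|_\infty\le C\bigl(a/\sqrt\alpha+\|w\|\sqrt{(\log n)/m}\bigr).$$

*In particular, (14) holds with this $\gamma$ in each of the following cases:*

(i) *$\beta=\sqrt{m/n}$, $\ \alpha=18\sqrt{n/m}$, and $m\ge Cn^{1/4}(Rs\log n)^{3/4}$;*

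(ii) *$\beta=3$, $\ \alpha=54n/m$, and $m\ge Cn^{2/5}(Rs\log n)^{3/5}$.*

*Proof.* Take $c_0=(\varepsilon/3)^{3/2}$. After normalizing $\gamma=1$, we have $a=2\theta/\varepsilon$. Lemma 2.4 gives Assumption 3.1(i) and (ii), with $N=\lfloor cm/\log n\rfloor\ge s$.

For $i\in S$, let $f_i$ equal $\sqrt{|\cdot|}$ on $[x_i^*-a/2,\,x_i^*+a/2]$, extended by its tangent lines. Then $|f_i'|\le a^{-1/2}$, and $f_i'$ is $\frac14$-Lipschitz. Hence

$$\tilde F(x)=\sum_{i\in S}f_i(x_i)+\tfrac12\|Dx-b\|^2$$

is $\frac14$-strongly convex on vectors supported on $S$. Let $x^\circ$ be its minimizer there.

We use a leave-one-out argument, as in [19]. Let $x^{(i)}$ be the minimizer under the additional constraint $x_i=x_i^*$, and put $\lambda^{(i)}=b-Dx^{(i)}$. By strong convexity, both minimizers lie within $4\|\nabla\tilde F(x^*)\|$ of $x^*$. Thus

$$\|\lambda^\circ\|,\ \|\lambda^{(i)}\|\le\Lambda:=C\bigl(\|w\|+\sqrt{s/a}\bigr).$$

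The vector $\lambda^{(i)}$ does not depend on $D_i$, and $\lambda^\circ$ does not depend on the columns outside $S$. By Lemma 2.4(iii), w.h.p.

$$\max_{i\in S}|\langle D_i,\lambda^{(i)}\rangle|,\ \max_{j\notin S}|u_j^\circ|\le\nu:=3\Lambda\sqrt{(\log n)/m}.$$

Only the $i$th component of $\nabla\tilde F(x^{(i)})$ can be nonzero. Therefore

$$|x_i^\circ-x_i^*|\le\|x^\circ-x^{(i)}\|\le4(a^{-1/2}+\nu),$$

which is the stated error bound after rescaling.

We have $\Lambda^2\le C\alpha^{2/3}s$. For large $C_0$, this gives $\nu\le\varepsilon$ and $\Lambda^2\le\varepsilon N/2$. Then $|x_i^\circ-x_i^*|\le a/2$, which proves Assumption 3.1(iii). Finally, $\theta\|x^\circ\|_1\le4Rs\theta^2/\varepsilon\le\varepsilon N/2$, so (iv) holds as well. Theorem 3.1 applies. ∎

The small penalty also improves the rate bound. The contraction factor is $1-c\sqrt{m/n}$ in case (i), against $1-cm/n$ in case (ii).

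We turn to lower bounds. For the rest of this section,

$$w=0,\qquad |x_i^*|=a\ \ (i\in S),\qquad s\log n=o(m),\qquad \kappa:=m/s. \tag{15}$$

Then $\|b\|=(1+o(1))a\sqrt s$ w.h.p.

**Lemma 4.1.** *Assume (15). If $\lambda$ is a measurable function of $b$ and the columns outside $S$, then w.h.p.*

$$\max_{i\in S}|\langle D_i,\lambda\rangle|\le\frac{|\langle b,\lambda\rangle|}{sa}+3\|\lambda\|\sqrt{\frac{\log n}m}.$$

*Proof.* Given $b$ and those columns, $D_i$ is Gaussian with mean $x_i^*b/(sa^2)$ and covariance at most $I/m$. Apply Lemma 2.4(iii). ∎

**Theorem 4.2** (Large penalties). *Assume (15) and $m=o(n^{2/5}s^{3/5})$, and let $a,\gamma>0$ be arbitrary. Then w.h.p. the following holds for all $\beta>2$ and $\alpha\ge\beta\|D\|^2$. There is a nonempty open set of starting points $(x^0,y^0,\lambda^0)$ from which (2) gives $x_S^k=0$ for all $k\ge1$. The same holds for the proximal gradient method (iterative half thresholding) with any constant step $1/\alpha\le\|D\|^{-2}$.*

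*Proof.* By Lemma 2.4, $\alpha\ge n/(2m)$, so $\kappa^{3/2}=o(\alpha)$. We first find a fixed point $\hat x$ with $\hat x_S=0$ for which all inequalities in (3) are strict.

Lemmas 4.1 and 2.4(iii) give $\|D^\top b\|_\infty\le2a$ w.h.p. If $\theta>2a$, take $\hat x=0$.

Suppose that $\theta\le2a$. Then $a/t\ge3\alpha/4$. Let $\hat x$ minimize $F$ on $\{x_S=0\}$, chosen measurably from $b$ and the columns outside $S$. Put $\hat\lambda=b-D\hat x$. For $j\notin S$, coordinatewise minimality and $\|D_j\|^2\le2$ give (3) with $2$ in place of $\alpha$. So (3) holds strictly for the actual $\alpha$, and $|\langle D_j,\hat\lambda\rangle|\le2$.

Apply Lemma 2.4(ii) to $4m$ columns outside $S$. It gives $\|\hat\lambda\|\le8\sqrt m$. It also gives a vector $z$ supported on these columns with $Dz=b$ and $\|z\|\le2\|b\|$. By stationarity and Hölder's inequality,

$$0\le\langle b,\hat\lambda\rangle=\|\hat\lambda\|^2+\tfrac12\sum_j|\hat x_j|^{1/2}\le2F(\hat x)\le2F(z)\le Cm^{3/4}\|b\|^{1/2}.$$

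Lemma 4.1 now yields

$$\max_{i\in S}|\langle D_i,\hat\lambda\rangle|\le C\bigl(\kappa^{3/4}a^{-1/2}+\sqrt{\log n}\bigr)=o(\theta).$$

Here we used $\kappa^{3/2}=o(a/t)$ and $\log n\le\kappa=o(\alpha^{2/3})$. Thus $\hat x$ is the required fixed point.

Next, the Hessian of $F$ on the support of $\hat x$ is positive definite (cf. [20]). Along a null direction, minimality would force the third derivative to vanish. The fourth derivative is negative, which is a contradiction.

Near $(\hat x,D\hat x-b,b-D\hat x)$, iteration (2) is single-valued and continuous. Its outputs satisfy $\operatorname{supp}x=\operatorname{supp}\hat x$ and $\lambda=-y$. On that set,

$$\mathcal L_\beta=F(x)+\tfrac{\beta-1}2\|Dx-y-b\|^2$$

has a strict local minimum at the fixed point. By Lemma 2.3 the fixed point is Lyapunov stable, which proves the claim. The proximal gradient method has the same fixed points, and $F$ serves as its Lyapunov function. ∎

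For unrestricted penalties there are two obstructions. A low threshold $t$ creates spurious fixed points, and a high threshold causes permanent oscillation.

**Lemma 4.2.** *Assume (15), $\gamma=1$, $m=o(n)$ and $\sqrt\kappa=o(a)$. Then w.h.p. there is a vector $\hat x$ with $\hat x_S=0$ that is a fixed point whenever $a/t\ge C\kappa^{3/2}$.*

*Proof.* Put $\hat b=b/\|b\|$, $g_j=\sqrt m\langle D_j,\hat b\rangle$ and $\sigma^2=\sqrt m/\|b\|$. Then $\sigma^2=(1+o(1))\sqrt\kappa/a\to0$.

Let $K=C_2m$ for a large constant integer $C_2$. Let $T$ consist of the first $K$ indices $j\notin S$ with $g_j\in[1,2]$; these exist w.h.p. Given $b$ and the $g_j$, the components orthogonal to $\hat b$ of the columns outside $S$ are independent Gaussian vectors. The Gaussian norm bound and the uniform law of large numbers for half-spaces [18] give the following w.h.p.

(a) $\sum_{j\in T}\langle D_j,\lambda\rangle^2\le C\|\lambda\|^2$ for all $\lambda$.

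(b) For every $z\perp\hat b$, at least $K/10$ indices $j\in T$ satisfy $\sqrt m\langle D_j,z\rangle\ge\|z\|$.

Consider the function

$$\Phi(\lambda)=\langle b,\lambda\rangle-\frac12\|\lambda\|^2+\sum_{j\in T}\frac1{4\langle D_j,\lambda\rangle}$$

on the convex set where all denominators are positive and $\|\lambda\|\le r:=5(1+C_2)\sigma\sqrt m$. Note that $r=o(\|b\|)$.

Write a point of this set as $\lambda=\ell\hat b+z$ with $z\perp\hat b$. Property (b), applied to $-z$, gives $\|z\|<2\ell$. Hence $\Phi(\lambda)\ge\|b\|\|\lambda\|/4$, which exceeds $(m+K)/\sigma$ when $\|\lambda\|=r$. On the other hand, $\Phi(\sigma\sqrt m\,\hat b)\le(m+K)/\sigma$. So $\Phi$ has an interior minimizer $\hat\lambda$.

Put $u=D^\top\hat\lambda$. Define $\hat x_j=1/(4u_j^2)$ on $T$ and $\hat x_j=0$ elsewhere. The equation $\nabla\Phi(\hat\lambda)=0$ says that $\hat\lambda=b-D\hat x$. By (3), it suffices to prove $\|u\|_\infty\le\theta/3$.

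By (a), at each point of the domain all but $K/40$ of the numbers $\langle D_j,\lambda\rangle$, $j\in T$, are at most $C\sigma$. By (b), for every vector $\mu$, at least $K/10$ indices satisfy $\sqrt m|\langle D_j,\mu\rangle|\ge\|\mu\|$. Therefore $\nabla^2\Phi\succeq c\sigma^{-3}I$.

These arguments remain valid when one index $j$ is removed from $T$. The resulting minimizer $\lambda^{(j)}$ does not depend on the orthogonal component of $D_j$. Thus $|\langle D_j,\lambda^{(j)}\rangle|\le C\sigma\sqrt{\log n}$ for all $j\in T$ w.h.p. Strong convexity gives $\|\hat\lambda-\lambda^{(j)}\|\le C\sigma^3/u_j^2$, which is at most $C\sigma$ if $u_j\ge\sigma$. So $0<u_j\le C\sigma\sqrt{\log n}$ on $T$.

The same bound on $|u_j|$ holds outside $S\cup T$ by Lemma 2.4(iii). On $S$, Lemma 4.1 gives $|u_i|\le C\sigma\sqrt\kappa$. Altogether $\|u\|_\infty^2\le C\kappa^{3/2}/a$. Since $(\theta/3)^2=1/(4t)$, the proof is complete. ∎

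**Lemma 4.3.** *There is an absolute constant $c_1>0$ with the following property. Let $d=\|D_1\|^2>0$, and suppose that $|\langle D_j,D_1\rangle|\le d/10$ for $j\ne1$. Let $b=aD_1$ with $a>0$, let $G\succeq0$, and put $\omega=\sqrt{\beta d/\alpha}$. If*

$$\max\{\omega,\ \omega a/t,\ \beta/\omega\}\le c_1,$$

*then (2), started at zero, satisfies $x^k=0$ for infinitely many $k$.*

*Proof.* Here $o(1)$ refers to $c_1\to0$. Put $A=t/\omega$, so that $a=o(A)$. As long as only the first coordinate is active, we may write $x^k=AX^ke_1$ and $\lambda^k=\alpha tU^kD_1/d$. Then (4) reads

$$\Delta X=\omega(\bar U^k-V^{k+1}),\qquad\Delta U=\omega(a/A-X^{k+1})-\beta U^{k+1},$$

where $\bar U^k=(1-\beta)U^k+\omega(a/A-X^k)$ and $V=v_1/(\alpha t)$. We always have $|V|\le3/2$. If $X\ne0$, then $|X|\ge\omega$ and $V=\frac12\operatorname{sign}(X)\sqrt{\omega/|X|}$. The other coordinates stay zero as long as $|\bar U^k|\le2$.

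Call $k$ a *departure* if $X^k=0\ne X^{k+1}$. This requires $|\bar U^k|\ge3/2$.

*Claim.* After a departure with $|U^k|\le1.6$, the sequence $X$ returns to zero, $|\bar U|\le2$ in the meantime, and $|U|$ is smaller at the return than at the departure.

If the claim failed for arbitrarily small $c_1$, we could choose counterexamples with $U^k\to U_*$. We describe the path for $U_*\in[1.5,1.6]$; the negative case is its mirror image.

Interpolate $(X^{k+j},U^{k+j})$ in the time $\tau=\omega j$, stopping at a return or on leaving $[-3,3]^2$. These paths are uniformly Lipschitz. On a fixed initial interval $\bar U\ge1.4$, so $X$ increases at rate at least $0.9$. Where $X$ is bounded away from zero, $V\to0$. Every limit path therefore solves $X'=U$, $U'=-X$ while $X>0$. So the paths converge to $(U_*\sin\tau,U_*\cos\tau)$, locally uniformly on $[0,\pi)$.

Near $\tau=\pi$ we have $-1.7\le\bar U\le-1.4$, so successive positive values of $X$ decrease by at least $\omega$. The argument of the thresholding is at least $t-1.7t>-\frac32t$, so $X$ cannot jump to a negative value. Thus $X$ returns to zero after $K=(\pi+o(1))/\omega$ steps, and

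$$|x_1^{k+j}|\ge ct\min\{j,K-j\}\qquad(0\le j\le K).$$

Apply Lemma 3.1 with $x^\circ=ae_1$, for which $\lambda^\circ=0$. For either sign of the excursion,

$$E_{k+K}-E_k\le-\sum_{j=1}^K|x_1^{k+j}|^{1/2}+2a\sum_{j=1}^K|v_1^{k+j}|\le-\frac{c\sqrt A}\omega+\frac{Ca}{\omega\sqrt A}<0 .$$

Since $x=0$ at both ends, $|U|$ has decreased. This proves the claim.

The index $0$ is not a departure. A departure $k$ either coincides with a return or satisfies $X^{k-1}=X^k=0$. In the latter case $|\bar U^{k-1}|\le3/2$, so $|U^k|\le3/2+o(1)$. By induction, the claim applies to every departure. ∎

**Theorem 4.3** (All penalties). *Let $s\log n=o(m)$, $m=o(n^{1/4}s^{3/4})$ and $w=0$, and let $a,\gamma>0$ be arbitrary. Then w.h.p. the following holds for all $\beta>0$ and $\alpha\ge\beta\|D\|^2$. For at least one of the signals*

$$x^*=ae_1,\qquad x^*=a(e_1+\dots+e_s),$$

*there is a starting point from which $x^k$ vanishes on the support of $x^*$ for infinitely many $k$.*

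*Proof.* The hypothesis says that $\kappa^{3/2}=o(\sqrt{n/m})$. Choose $M=M_n$ with $\kappa^{3/2}=o(M)$ and $M=o(\sqrt{n/m})$. W.h.p. $d=\|D_1\|^2\in[\frac12,2]$ and $|\langle D_j,D_1\rangle|\le d/10$ for all $j\ne1$. There are three cases.

(a) If $\theta>2a$, then zero is a fixed point for the first signal.

(b) If $\theta\le2a$ and $a/t>M$, then $a^3\ge a\theta^2/4>M/2$. This last condition on $a$ is deterministic and implies $\sqrt\kappa=o(a)$. Lemma 4.2 applies to the second signal.

(c) If $\theta\le2a$ and $a/t\le M$, then $\omega\le\sqrt d/\|D\|\le2\sqrt{m/n}$. Hence $\omega\to0$ and $\omega a/t\to0$. Also $\alpha\le4a/(3t)$, so $\beta/\omega=\alpha\omega/d\to0$. These limits are uniform in $\alpha$ and $\beta$, so Lemma 4.3 applies to the first signal. ∎

## 5 Conclusion and outlook

Under restricted isometry and margin conditions, RADMM with fixed parameters finds the global $\ell_{1/2}$ minimizer from every starting point. For Gaussian matrices and signals of bounded dynamic range, we determined up to logarithmic factors how many measurements this takes when $G\succeq0$. The answer is $n^{1/4}s^{3/4}$ for the best penalty and $n^{2/5}s^{3/5}$ for the penalties $\beta>2$ of the descent theory.

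Two questions remain. The fixed points in Lemma 4.2 need not be stable, so Theorem 4.3 does not settle the threshold for almost every starting point. Also, Theorem 4.1 concerns a signal fixed before $D$ is drawn, and we do not know whether it holds uniformly over signals.
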